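\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\Aop}{\mathcal{A}}
\newcommand{\Mop}{\mathcal{M}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\Pop}{\mathcal{P}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Gap}{\mathcal{E}}
\newcommand{\rmax}{\rho^{\ast}_{\max}}
\newcommand{\bstr}{b^{\mathrm{str}}}
\newcommand{\tr}{\operatorname{tr}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Efficiency Guarantees for RAY\\ under Nonmonotone Missingness}
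\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When data are missing in nonmonotone patterns, the efficient estimating function involves an operator inverse that rarely has a closed form. Xu, Testa, Lei and Roeder proposed an explicit substitute, the Restricted ANOVA hierarchY (RAY) estimator. For data missing completely at random, they bounded its efficiency gap by a correlation term plus a structural term that vanishes for intersection-closed pattern sets, and they gave three conditions under which the gap is zero.

We prove these results from Pythagoras' identity and two pairings of terms with opposite signs. The proof needs no ANOVA decomposition, diagonalization or auxiliary product law, and it covers the three exactness conditions at once. It also removes one of the two summands from each factor of the bound. Separately, we prove a converse: intersection-closedness is necessary if the structural term is to vanish for all laws and targets.
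\end{abstract}

\section{Introduction}
\label{sec:intro}

Studies that pool several assays or sources often record different variables on different units. If the recorded sets are nested, the efficient way to combine the units is explicit. If they are not, one usually settles for an approximation and must ask how much variance it costs. \citet{xu2025} answer this question for their RAY estimator with a two-factor bound on the efficiency gap (their Theorem~6) and sufficient conditions for exactness (their Theorem~5). This paper gives a short, self-contained proof of both. We keep their setting and most of their notation.

\paragraph{Full data and target parameter.}
The full data $Z=(Z_1,\dots,Z_p)$ consist of $p$ modalities with an arbitrary joint law $P$, and $Z_s=(Z_j:j\in s)$ for $s\subseteq[p]$. The target $\theta^\star\in\mathbb R^d$ solves $\Exp[\psi^F(Z,\theta)]=0$ for a fixed estimating function $\psi^F$. We abbreviate $\psi=\psi^F(Z,\theta^\star)$. We assume that $\psi$ is square-integrable and that $A=\Exp[\partial\psi^F(Z,\theta^\star)/\partial\theta^\top]$ is nonsingular.

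\paragraph{Missing data pattern and mechanism.}
A unit reveals $(R,Z_R)$ for a random set $R\subseteq[p]$. Put $\pi_r=\mathbb P(R=r)$. The members of $\Qcal=\{r:\pi_r>0\}$ are called \emph{patterns}.

\begin{assumption}[MCAR with positivity]\label{ass:mcar}
$R$ is independent of $Z$, and $\pi_{[p]}>0$.
\end{assumption}

\begin{remark}
We use independence only through the formula $\Exp[f_R(Z_R)]=\sum_r\pi_r\Exp[f_r(Z_r)]$. Our proofs therefore also cover the weaker condition $\mathbb P(R=r\mid Z_r)=\pi_r$ of \citet[Remark~1]{xu2025}.
\end{remark}

\paragraph{Semiparametric efficiency lower bound.}
Let $L_0^2(P)$ be the space of square-integrable functions of $Z$ with mean zero. On this space $\Aop_sf=\Exp[f\mid Z_s]$ is an orthogonal projection, with $\Aop_\emptyset=0$ and $\Aop_{[p]}=\mathcal I$. Set
\[
\Mop=\sum_{r\in\Qcal}\pi_r\Aop_r,
\qquad
\Lop f=\sum_{r\in\Qcal}\Ind(R=r)\,\Aop_rf .
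\]
Since $\Mop\succeq\pi_{[p]}\mathcal I$, the operator $\Mop$ is invertible. The benchmark is $\psi_{\mathrm{opt}}=\Lop\Mop^{-1}\psi$, the optimal observed-data estimating function for the given $\psi^F$ \citep{robins1994,tsiatis2006}. The proofs use this formula but not its optimality.

\subsection{Related work}

\paragraph{The original proof.}
The only earlier proof of the two-factor bound that we know is in \citet[Appendix~B]{xu2025}. It splits the error of RAY into an operator discrepancy and a cross-pattern term, bounds each, and adds the bounds. The long part is the vanishing of the structural term. The authors construct the Hoeffding decomposition of a product law and diagonalize $\Mop$ and its surrogate inverse. They match the eigenvalues by inclusion--exclusion over closure classes, deduce exactness under independence, and return to a general law through linear independence of the operators $\Aop_s$. The monotone and anchored cases each receive a further diagonalization.

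We reuse several of their ideas, with proofs: the orthogonality calculation behind their Proposition~2, the cross-pattern term $b_r$ and its termwise bound by maximal correlation, and the fact that $\mathbb P(R\supseteq s)$ depends only on which patterns contain $s$.

\paragraph{Semiparametric theory and nonmonotone missingness.}
Viewing excess variance as a squared distance to a subspace is standard \citep{tsiatis2006}. \citet{berrett2024} expresses the efficient variance of a mean functional as the value of a quadratic minimization, which he solves explicitly for product laws and for nested patterns. \citet{andersson1991} obtain explicit Gaussian likelihood estimators for nonmonotone patterns by assuming that blocks of variables are independent given their overlap. A condition of the same kind appears in Theorem~\ref{thm:exact}.

\paragraph{Inclusion--exclusion and interaction decompositions.}
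Cancelling terms in pairs is the classical method of sign-reversing involutions \citep[Chapter~2]{stanley2012}. Our first pairing is the usual reason why the components of \citet{hoeffding1948} are centered. Our second is an elementary instance of the vanishing of M\"obius sums at non-closed sets \citep{rota1964}; see \citet{dohmen2014} for related cancellations. The proof of our converse uses interaction spaces of the kind studied by \citet{sergeant2021}.

\subsection{Contributions}

\paragraph{One error term in place of two.}
The efficiency gap equals the mean square of the cross-pattern term \emph{minus} the operator discrepancy (Proposition~\ref{prop:gap}). An upper bound on the gap therefore needs no estimate of the discrepancy, and omitting that estimate improves the bound.

\paragraph{A direct cancellation.}
The structural term is a signed sum over pairs of sets $(s,t)$ with $t$ restricted to $\Qcal$. A pairing in $t$ shows that the unrestricted sum is zero. A pairing in $s$ shows that the restriction has no effect when $\Qcal$ is intersection-closed. Both pairings work under any law, so the exactness results become consequences of the bound.

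\paragraph{Two complements.}
The cross-pattern term also bounds the gap from below. Under a nondegeneracy condition, we determine when RAY is efficient for all targets, which gives a converse left open in the discussion of \citet{xu2025}. The main proof uses neither complement.

\subsection{Organization and notation}
Section~\ref{sec:ray} recalls the RAY estimating function. Section~\ref{sec:gap} states the results, and Section~\ref{sec:discussion} discusses their scope. Appendix~\ref{app:main} contains the whole proof of the bound and the exactness conditions, and Appendix~\ref{app:extra} proves the remaining statements. Operators act on vectors coordinatewise, and $\|X\|^2=\Exp[X^\top X]$. The index $r$ ranges over $\Qcal$, whereas $s$ ranges over all subsets of $[p]=\{1,\dots,p\}$. Symmetric difference is written $\triangle$.

\section{Estimation under MCAR}
\label{sec:ray}

\subsection{The RAY estimating function}

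\citet{xu2025} define
\begin{equation}\label{eq:ray}
\lambda_s=\sum_{r\in\Qcal:\,r\supseteq s}\pi_r,
\qquad
\Pop_s=\sum_{t\in\Qcal:\,t\subseteq s}(-1)^{|s|-|t|}\Aop_t,
\qquad
\rho_r=\sum_{s\subseteq r}\lambda_s^{-1}\Pop_s\psi .
\end{equation}
Here $\lambda_s\ge\pi_{[p]}>0$, and $\rho_r$ is a mean-zero function of $Z_r$. The RAY estimating function, with true conditional expectations and before tuning, is $\psi_{\mathrm{RAY}}=\rho_R$. Its complete-case value $\rho_{[p]}$ is their surrogate for $\Mop^{-1}\psi$.

The value of $\psi_{\mathrm{opt}}$ on pattern $r$ is the conditional expectation, given $Z_r$, of its complete-case value. The \emph{cross-pattern term} measures how far RAY is from having this property:
\begin{equation}\label{eq:b}
b_r:=\Aop_r\rho_{[p]}-\rho_r
=\sum_{s\not\subseteq r}\ \sum_{t\in\Qcal:\,t\subseteq s}
\frac{(-1)^{|s|-|t|}}{\lambda_s}\,\Aop_r\Aop_t\psi .
\end{equation}
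The second equality holds because $\Aop_r\Pop_s=\Pop_s$ for $s\subseteq r$.

\subsection{A three-modality example}

Take $\Qcal=\{1,12,13,123\}$, the running design of \citet{xu2025}, where $12$ stands for $\{1,2\}$ and so on. For $r=12$, only $s=13$ and $s=123$ contribute to~\eqref{eq:b}, and
\[
b_{12}=\big(\lambda_{13}^{-1}-\lambda_{123}^{-1}\big)\big(\Aop_{12}\Aop_{13}-\Aop_1\big)\psi .
\]
This vanishes if $Z_2$ and $Z_3$ are independent given $Z_1$. If the overlap $\{1\}$ is removed from $\Qcal$, the term $-\Aop_1$ disappears, and $b_{12}$ can be nonzero even for independent modalities. Dependence and absent overlaps are the two sources of loss in the bound below.

\section{Efficiency gap of the RAY estimator}
\label{sec:gap}

The \emph{efficiency gap} is the difference of the sandwich variances,\footnote{Identity~\eqref{eq:average} below does not require $\psi$ to be centered. With the operators extended to $L^2(P)$, both estimating functions thus have mean $\Exp[\psi^F(Z,\theta)]$ at every $\theta$, and they share the Jacobian $A$.}
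\[
\Gap=A^{-1}\big[\Var(\psi_{\mathrm{RAY}})-\Var(\psi_{\mathrm{opt}})\big]A^{-\top}.
\]
Following \citet{xu2025}, define the residuals, the surrogate error and the operator discrepancy by
\[
e_r=\Aop_r\Mop^{-1}\psi-\rho_r,
\qquad
g=\Mop^{-1}\psi-\rho_{[p]},
\qquad
\Delta=\|\Lop g\|^2 .
\]

\begin{proposition}[Pythagorean identities]\label{prop:gap}
Under Assumption~\ref{ass:mcar},
\begin{equation}\label{eq:gap}
A\Gap A^\top=\sum_r\pi_r\Exp[e_re_r^\top]
\qquad\text{and}\qquad
\tr(A\Gap A^\top)=\sum_r\pi_r\|b_r\|^2-\Delta .
\end{equation}
In particular, $\Gap=0$ if and only if $e_r=0$ almost surely for every $r\in\Qcal$.
\end{proposition}

The first identity and the last sentence are Proposition~2 and Theorem~4 of \citet{xu2025}. The second identity comes from the same orthogonality. Since $\Delta\ge0$, it reduces the problem to the finite sums~\eqref{eq:b}, in which $\Mop^{-1}$ does not appear.

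\subsection{Bounding the efficiency gap}

Replacing $\Aop_r\Aop_t$ by $\Aop_{r\cap t}$ in~\eqref{eq:b} gives the \emph{structural part} of $b_r$, and adding up the absolute values of the coefficients gives a constant:
\begin{equation}\label{eq:bstr}
\bstr_r=\sum_{s\not\subseteq r}\ \sum_{t\in\Qcal:\,t\subseteq s}
\frac{(-1)^{|s|-|t|}}{\lambda_s}\,\Aop_{r\cap t}\psi,
\qquad
C_r=\sum_{s\not\subseteq r}\frac{|\{t\in\Qcal:t\subseteq s\}|}{\lambda_s}.
\end{equation}
The constant $C_r$ is finite and depends only on the pattern probabilities.

\begin{definition}
The set $\Qcal$ is \emph{intersection-closed} if $r\cap t\in\Qcal\cup\{\emptyset\}$ whenever $r,t\in\Qcal$. The \emph{maximal conditional correlation} $\rmax$ is the smallest $c\ge0$ such that
\[
|\Exp[uv]|\le c\,\|u\|\,\|v\|
\]
for all $r,t\in\Qcal$ and all square-integrable scalar functions $u(Z_r)$ and $v(Z_t)$ that have mean zero given $Z_{r\cap t}$.
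\end{definition}

\begin{theorem}[Two-factor bound]\label{thm:bound}
Under Assumption~\ref{ass:mcar}, for every $P$, $\Qcal$ and $\psi$,
\begin{equation}\label{eq:bound}
\sqrt{\tr(A\Gap A^\top)}
\ \le\
\Big(\sum_r\pi_rC_r^2\Big)^{1/2}\rmax\,\|\psi\|
+\Big(\sum_r\pi_r\|\bstr_r\|^2\Big)^{1/2}.
\end{equation}
If $\Qcal$ is intersection-closed, then $\bstr_r=0$ for every $r\in\Qcal$.
\end{theorem}

Theorem~6 of \citet{xu2025} bounds the same quantity by $\mathsf C\rmax\|\psi\|+\mathsf S$, where
\[
\mathsf C=\pi_{[p]}^{-1/2}C+\Big(\sum_r\pi_rC_r^2\Big)^{1/2},
\qquad
\mathsf S=\pi_{[p]}^{-1/2}\|\mathcal U\psi\|+\Big(\sum_r\pi_r\|\bstr_r\|^2\Big)^{1/2},
\]
and asserts that $\mathsf S=0$ for intersection-closed $\Qcal$. After the sums over $r$ and $s$ are exchanged, their definitions of $C$ and $\mathcal U$ read
\begin{equation}\label{eq:CU}
C=\sum_r\pi_rC_r,
\qquad
\mathcal U\psi=\sum_r\pi_r\bstr_r .
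\end{equation}
Theorem~\ref{thm:bound} therefore implies both assertions, and shows that the two summands containing $\pi_{[p]}^{-1/2}$ can be deleted. Those summands come from their Theorem~7, a bound on $\Delta$. We do not need that bound, but it too follows.

\begin{corollary}[Operator discrepancy]\label{cor:delta}
Under Assumption~\ref{ass:mcar}, $\Delta\le\pi_{[p]}^{-1}\big(\|\mathcal U\psi\|+C\rmax\|\psi\|\big)^2$.
\end{corollary}

\subsection{When the RAY estimator is exact}

The next result contains Theorem~5 of \citet{xu2025}. To prove it, we check that the right side of~\eqref{eq:bound} is zero.

\begin{theorem}[Sufficient conditions for exactness]\label{thm:exact}
Let Assumption~\ref{ass:mcar} hold. Suppose that $\Qcal$ is intersection-closed and that $Z_{r\setminus t}$ and $Z_{t\setminus r}$ are independent given $Z_{r\cap t}$ for all $r,t\in\Qcal$. Then $\Gap=0$. This applies in each of the following cases.
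\begin{enumerate}[label=\textup{(\roman*)}, itemsep=2pt]
\item \emph{(Independent)} $\Qcal$ is intersection-closed and $Z_1,\dots,Z_p$ are independent.
\item \emph{(Monotone)} $\Qcal$ is totally ordered by inclusion.
\item \emph{(Anchored)} $\Qcal$ consists of all supersets of some $r_0\subseteq[p]$, and the $Z_j$ with $j\notin r_0$ are mutually independent given $Z_{r_0}$.
\end{enumerate}
\end{theorem}

\subsection{A lower bound and a converse}

Dropping $\Delta$ from~\eqref{eq:gap} loses at most a factor $1/\pi_{[p]}$.

\begin{proposition}[Two-sided bound]\label{prop:lower}
Under Assumption~\ref{ass:mcar},
\[
\pi_{[p]}\sum_r\pi_r\|b_r\|^2\ \le\ \tr(A\Gap A^\top)\ \le\ \sum_r\pi_r\|b_r\|^2 .
\]
Hence $\Gap=0$ if and only if $b_r=0$ almost surely for every $r\in\Qcal$.
\end{proposition}

This criterion concerns a single target. To consider all targets, note that every $\psi\in L_0^2(P)$ arises from the estimating function $\psi(Z)-\theta$. Call $P$ \emph{nondegenerate} if, for each nonempty $s\subseteq[p]$, some nonzero $f\in L_0^2(P)$ satisfies $\Aop_sf=f$ and $\Aop_tf=0$ for all $t\subsetneq s$. Independent nonconstant modalities qualify: take $f=\prod_{j\in s}f_j(Z_j)$ with each $f_j$ bounded, centered and nonzero.

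\begin{theorem}[Exactness for all targets]\label{thm:converse}
Let Assumption~\ref{ass:mcar} hold and let $P$ be nondegenerate. Then $\Gap=0$ for every $\psi\in L_0^2(P)$ if and only if $\Qcal$ is intersection-closed and $\rmax=0$.
\end{theorem}

Suppose now that $\Qcal$ is not intersection-closed, and take independent nonconstant modalities. By Theorem~\ref{thm:converse}, some $\psi$ has a positive gap. Since $\rmax=0$, its structural term in~\eqref{eq:bound} must be positive. Thus, whatever the positive probabilities on $\Qcal$, the structural term vanishes for all laws and targets exactly when $\Qcal$ is intersection-closed.

\section{Discussion}
\label{sec:discussion}

The efficiency guarantees for RAY rest on two facts. Its pattern values average to $\psi$, which makes $\psi_{\mathrm{opt}}$ the projection of $\psi_{\mathrm{RAY}}$ onto the range of $\Lop$. For intersection-closed pattern sets, restricting the inclusion--exclusion sums to $\Qcal$ changes nothing.

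Like the theorems they reprove, our results concern the untuned estimating function with true conditional expectations. We have neither used nor revisited the Z-estimation limit theorems of \citet{xu2025} for tuned estimators, or their constructions for data missing at random. The constants $C_r$ still ignore signs, so~\eqref{eq:bound} can be loose. For a particular design, collecting like terms in~\eqref{eq:b} and applying Proposition~\ref{prop:lower} is more accurate.

\appendix

\section{Proofs of the bound and the exactness conditions}
\label{app:main}

\subsection{Proof of Proposition~\ref{prop:gap}}

\begin{proof}
The patterns containing $s$ have total probability $\lambda_s$, so~\eqref{eq:ray} gives
\begin{equation}\label{eq:average}
\sum_r\pi_r\rho_r
=\sum_s\Pop_s\psi
=\sum_{t\in\Qcal}\Big(\sum_{s\supseteq t}(-1)^{|s|-|t|}\Big)\Aop_t\psi
=\psi ,
\end{equation}
because the inner sum is zero unless $t=[p]$. Hence $\sum_r\pi_re_r=\Mop\Mop^{-1}\psi-\psi=0$. Each $e_r$ is a function of $Z_r$, so for every $f\in L_0^2(P)^d$,
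\[
\Exp\big[(\Lop f)e_R^\top\big]
=\sum_r\pi_r\Exp\big[(\Aop_rf)e_r^\top\big]
=\Exp\Big[f\sum_r\pi_re_r^\top\Big]=0 .
\]
Each of the decompositions
\[
\psi_{\mathrm{RAY}}=\Lop\Mop^{-1}\psi-e_R,
\qquad
b_R=e_R-\Lop g
\]
therefore has uncorrelated, mean-zero terms. The first gives $A\Gap A^\top=\Exp[e_Re_R^\top]$, and the second gives $\|b_R\|^2=\|e_R\|^2+\Delta$. This proves~\eqref{eq:gap}. The last assertion follows because $A$ is nonsingular and every $\pi_r$ is positive.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bound}}

\begin{proof}
\emph{Step 1: the inequality.}
Fix $r,t\in\Qcal$ and a coordinate $f$ of $\psi$. Put
\[
v=(\Aop_t-\Aop_{r\cap t})f,
\qquad
u=\Aop_rv=(\Aop_r\Aop_t-\Aop_{r\cap t})f .
\]
Then $u$ is a function of $Z_r$, $v$ is a function of $Z_t$, and both have mean zero given $Z_{r\cap t}$. Thus $\|u\|^2=\Exp[uv]\le\rmax\|u\|\|v\|$. Also $\|v\|\le\|f\|$, since $\Aop_t-\Aop_{r\cap t}$ is an orthogonal projection. It follows that $\|(\Aop_r\Aop_t-\Aop_{r\cap t})\psi\|\le\rmax\|\psi\|$. Comparing~\eqref{eq:b} with~\eqref{eq:bstr} term by term yields
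\begin{equation}\label{eq:termwise}
\|b_r-\bstr_r\|\le C_r\,\rmax\,\|\psi\| .
\end{equation}
By Proposition~\ref{prop:gap}, $\tr(A\Gap A^\top)\le\sum_r\pi_r\|b_r\|^2$. Minkowski's inequality now gives~\eqref{eq:bound}.

\emph{Step 2: pair the sets $t$.}
Fix $r\in\Qcal$, and drop the restriction $t\in\Qcal$ from the definition of $\bstr_r$:
\[
T=\sum_{s\not\subseteq r}\ \sum_{t\subseteq s}
\frac{(-1)^{|s|-|t|}}{\lambda_s}\,\Aop_{r\cap t}\psi .
\]
For fixed $s$, choose $j\in s\setminus r$. The map $t\mapsto t\triangle\{j\}$ pairs the subsets of $s$, preserves $r\cap t$ and reverses the sign. Hence $T=0$.

\emph{Step 3: pair the sets $s$.}
Let $\Qcal$ be intersection-closed. We show that each fixed $t\notin\Qcal$ contributes zero to $T$. If $t=\emptyset$, this holds because $\Aop_\emptyset\psi=0$. Otherwise, consider the patterns containing $t$, of which $[p]$ is one. Their intersection is nonempty, so it is a pattern, and it therefore contains some $j\notin t$.

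The map $s\mapsto s\triangle\{j\}$ pairs the supersets of $t$. Every pattern containing $t$ also contains $j$, so paired sets lie in exactly the same patterns. The map thus preserves $\lambda_s$ and, because $r$ is a pattern, the condition $s\not\subseteq r$. It reverses the sign, so the terms with this $t$ cancel. Only the terms with $t\in\Qcal$ remain, and $\bstr_r=T=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
Let $u(Z_r)$ and $v(Z_t)$ have mean zero given $Z_{r\cap t}$. Conditional independence gives $\Exp[uv\mid Z_{r\cap t}]=0$. Hence $\rmax=0$, and Theorem~\ref{thm:bound} gives $\tr(A\Gap A^\top)=0$. This matrix is positive semidefinite by~\eqref{eq:gap}, so $\Gap=0$.

In all three cases $\Qcal$ is intersection-closed. The conditional independence is immediate in (i). In (ii), one of $r\setminus t$ and $t\setminus r$ is empty. In (iii), the three disjoint blocks $Z_{r\setminus t}$, $Z_{t\setminus r}$ and $Z_{(r\cap t)\setminus r_0}$ are mutually independent given $Z_{r_0}$, so the first two remain independent after further conditioning on the third.
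\end{proof}

\section{Proofs of the remaining statements}
\label{app:extra}

Write $\langle f,h\rangle=\Exp[f^\top h]$.

\subsection{Proof of Corollary~\ref{cor:delta}}

\begin{proof}
Since $\Mop\succeq\pi_{[p]}\mathcal I$,
\[
\Delta=\sum_r\pi_r\|\Aop_rg\|^2=\langle g,\Mop g\rangle\le\pi_{[p]}^{-1}\|\Mop g\|^2 .
\]
By~\eqref{eq:average}, $\Mop g=\psi-\sum_r\pi_r\Aop_r\rho_{[p]}=-\sum_r\pi_rb_r$. By~\eqref{eq:CU} and~\eqref{eq:termwise}, its norm is at most $\|\mathcal U\psi\|+C\rmax\|\psi\|$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
The upper bound follows from~\eqref{eq:gap}. Since $b_{[p]}=0$, we may assume $\pi_{[p]}<1$ for the lower bound. From $b_r=e_r-\Aop_re_{[p]}$ and the Cauchy--Schwarz inequality,
\[
\|b_r\|^2\le\big(\|e_r\|+\|e_{[p]}\|\big)^2
\le\frac{\|e_r\|^2}{\pi_{[p]}}+\frac{\|e_{[p]}\|^2}{1-\pi_{[p]}} .
\]
Multiply by $\pi_{[p]}\pi_r$ and sum over $r\ne[p]$. The right side becomes $\sum_{r\in\Qcal}\pi_r\|e_r\|^2=\tr(A\Gap A^\top)$.
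\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:bound}. For necessity, suppose that $\Gap=0$ for all $\psi\in L_0^2(P)$. For $q\in\Qcal$, let
\[
W_q=\{f\in L_0^2(P):\ \Aop_qf=f,\ \ \Aop_tf=0\text{ for all }t\in\Qcal\text{ with }t\subsetneq q\}.
\]

\emph{Step 1: the spaces $W_q$ have dense span.}
Given $f\ne0$, choose a minimal pattern $q$ with $\Aop_qf\ne0$; one exists because $\Aop_{[p]}f=f$. Then $\Aop_qf\in W_q$ and $\langle f,\Aop_qf\rangle>0$. So no nonzero $f$ is orthogonal to every $W_q$.

\emph{Step 2: each pattern fixes or annihilates $W_q$.}
The operator $\mathcal K_q=\sum_{s\subseteq q}\lambda_s^{-1}\Pop_s$ is self-adjoint, and it equals $\Aop_q\Mop^{-1}$ by Proposition~\ref{prop:gap}. Taking adjoints gives $\mathcal K_q=\Mop^{-1}\Aop_q$. For $f\in W_q$, definition~\eqref{eq:ray} gives $\mathcal K_qf=f/\lambda_q$, so $\Mop f=\lambda_qf$. Therefore
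\[
0=\langle f,\Mop f\rangle-\lambda_q\|f\|^2
=\sum_{t\in\Qcal:\,t\not\supseteq q}\pi_t\|\Aop_tf\|^2 ,
\]
and $\Aop_tf=\Ind(q\subseteq t)f$ for every $t\in\Qcal$.

\emph{Step 3: conclude.}
Fix $r,t\in\Qcal$ and put $s=r\cap t$. By Step~2 and the tower property, both $\Aop_r\Aop_t$ and $\Aop_s$ act on $W_q$ as multiplication by $\Ind(q\subseteq s)$. By Step~1 they are equal. If $u(Z_r)$ and $v(Z_t)$ have mean zero given $Z_s$, then $\langle u,v\rangle=\langle u,\Aop_r\Aop_tv\rangle=\langle u,\Aop_sv\rangle=0$. Hence $\rmax=0$.

Finally, suppose that $s$ is nonempty and is not a pattern. Let $f\ne0$ be the function supplied by nondegeneracy for $s$. It is orthogonal to $W_q$ when $q\subsetneq s$, because $\Aop_qf=0$. It is orthogonal to $W_q$ when $q\not\subseteq s$, because $f=\Aop_sf$ and $\Aop_s$ annihilates $W_q$. These cases exhaust $\Qcal$, contradicting Step~1. So $\Qcal$ is intersection-closed.
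\end{proof}

\end{document}
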